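# AUC$_\mu$ Revisited: A Short Generalization Proof and the Exact Condition for Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

AUC$_\mu$ is a multiclass ranking metric that compares classes through differences of their scores. Gao et al. (2023) state two main guarantees for its surrogate optimization: a consistency theorem and a generalization bound. We show that the consistency theorem is false as stated, so it has no proof at full strength. In its place, we give a short proof of consistency under a log-odds condition on the loss. With three or more classes, this condition is also necessary among the nonnegative losses covered by the original statement. In particular, the exponential and logistic losses are consistent, while the square and generalized hinge losses are not. We prove the generalization bound at full strength, with a smaller constant. The proof needs only a random split of the sample, two uses of Jensen's inequality and one use of McDiarmid's inequality.

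## Introduction

The Area Under the ROC Curve (AUC) does not depend on class proportions, which makes it a common criterion for imbalanced data. Its multiclass versions include MAUC (Hand and Till 2001) and AUC$_\mu$ (Kleiman and Page 2019). Both are usually optimized through a surrogate loss on a finite sample. This raises two questions: **1)** does minimizing the surrogate risk optimize the metric, and **2)** does the empirical surrogate risk control the expected one? For AUC$_\mu$, Gao et al. (2023) address these questions in their Theorems 2 and 3.

On the first question, their Theorem 2 asserts that every convex loss that is differentiable at $0$ with $\ell'(0)<0$ is consistent. With two classes, however, AUC$_\mu$ is ordinary AUC, for which the hinge loss is known to be inconsistent (Uematsu and Lee 2017; Gao and Zhou 2015). In the binary case it is enough to require in addition that the loss be differentiable and nonincreasing (Gao and Zhou 2015). We show that this repair fails with three classes, and we determine the correct condition.

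On the second question, the existing argument follows Usunier, Amini, and Gallinari (2005) and Yang et al. (2021). Its central step is symmetrization for dependent pairs. Yang et al. (2021, Appendix E.1) introduce a ghost sample and argue inductively that every sign pattern corresponds to an exchange of instances between the two samples. We observe that the pairwise Rademacher sum is simply the loss within a random subset minus the loss within its complement. These two losses are independent, so neither a ghost sample nor an exchange argument is needed.

The contributions are as follows:

- We refute the stated consistency theorem with three-point distributions, including one for the square loss.
- We prove a corrected theorem, which cannot be improved for nonnegative losses and three or more classes.
- We give a short proof of the generalization bound, replacing $10$ by $6$ and $\log(2/\delta)$ by $\log(1/\delta)$.

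## Learning with AUC$_\mu$

### Preliminary

**Notations** Let $\mathcal X\subset\mathbb R^d$ be the feature space, $K\ge2$ the number of classes, and $P_i$ the distribution of $x$ given $y=i$. A scoring function is a measurable map $f=(f^1,\dots,f^K):\mathcal X\to\mathbb R^K$. Its margins are
$$\Delta^f_{ij}(x,x')=(f^i-f^j)(x)-(f^i-f^j)(x').$$
They do not change if we add a constant vector to $f$, or add the same function to all its components.

**Risks** For a loss $\ell:\mathbb R\to[0,\infty)$, the surrogate risk is
$$R_\ell(f)=\frac1{K(K-1)}\sum_{i\ne j}\ \mathop{\mathbb E}_{x\sim P_i,\,x'\sim P_j}\ell\big(\Delta^f_{ij}(x,x')\big).$$
The target risk $R=1-\mathrm{AUC}_\mu$ is the same expression with $\ell_0(z)=\mathbb I(z<0)+\frac12\mathbb I(z=0)$ in place of $\ell$. Each pair is oriented by its labels, as in Eq. (3) and Proposition 3 of Gao et al. (2023). Without this orientation, $f=0$ would minimize every convex surrogate risk.

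**Definition 1 (Consistency).** *A loss $\ell$ is consistent if, for every distribution and every sequence $(f_t)$, the convergence $R_\ell(f_t)\to\inf R_\ell$ implies $R(f_t)\to\inf R$. Both infima are over all scoring functions.*

We call $\ell:\mathbb R\to[0,\infty)$ *admissible* if it is convex and differentiable at $0$ with $\ell'(0)<0$. According to Theorem 2 of Gao et al. (2023), every admissible loss would be consistent.

### Failure of the Stated Consistency Theorem

To refute consistency, it suffices to find a minimizer of $R_\ell$ that does not minimize $R$. Both examples below are supported on three points $\xi_1,\xi_2,\xi_3$, and we write $g=f^1-f^2$. The first is an instance of the known binary failure.

**Example 1 (Hinge loss, two classes).** Let $\ell(z)=\max(1-z,0)$, $P_1=(\frac12,\frac14,\frac14)$ and $P_2=(\frac14,\frac14,\frac12)$. With $s=g(\xi_1)-g(\xi_2)$ and $t=g(\xi_2)-g(\xi_3)$,
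$$16R_\ell=5+2\ell(s)+\ell(-s)+2\ell(t)+\ell(-t)+\ell(-s-t)+4\ell(s+t).$$
Dropping the last term and using $\ell(z)\ge1-z$ in the others gives $16R_\ell\ge12$. Equality holds at $(s,t)=(0,1)$, where $R=12/32$. However, $R=11/32$ whenever $s,t>0$.

The second example shows that smoothness and strict convexity do not help.

**Example 2 (Square loss, three classes).** Let $\ell(z)=(1-z)^2$ and
$$P_1=(0,\tfrac13,\tfrac23),\qquad P_2=(\tfrac2{15},\tfrac8{15},\tfrac13),\qquad P_3=(1,0,0).$$
After normalizing $f^3=0$ and $f(\xi_1)=0$,
$$3R_\ell=\mathbb E_{P_1}(1-f^1)^2+\mathbb E_{P_2}(1-f^2)^2+\mathbb E_{P_1\otimes P_2}\big(1-g(x)+g(x')\big)^2.$$
Take $f^1=(0,1,\frac87)$ and $f^2=(0,1,\frac57)$, so that $g=(0,0,\frac37)$. In the variables $(f^1(\xi_2),f^2(\xi_2),f^1(\xi_3),f^2(\xi_3))$, the first two terms together have gradient $(0,0,\frac4{21},-\frac4{21})$, and the third has the opposite gradient. By convexity, $f$ minimizes $R_\ell$. Yet $g$ ties $\xi_1$ and $\xi_2$. A small increase of $f^1(\xi_2)$ breaks this tie, changes no other comparison, and lowers $R$ by $1/135$.

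## Consistency Analysis

In this section, we identify the admissible losses that are consistent. The proofs are in Appendices A and B.

**Definition 2 (Log-odds condition).** *A loss $\ell$ satisfies the log-odds condition if there is $c>0$ such that, for all $a,b>0$, the point $z=c\log(a/b)$ minimizes*
$$C(a,b,z)=a\ell(z)+b\ell(-z).$$

For a differentiable convex loss, this says that $\ell'(-z)=e^{z/c}\ell'(z)$ for all $z$.

**Theorem 1 (Sufficiency).** *For every $K\ge2$, an admissible loss that satisfies the log-odds condition is consistent.*

The reason is that scaled log-densities minimize the conditional risks of all pairs at once. With three or more classes, the converse also holds.

**Theorem 2 (Necessity).** *If $K\ge3$ and $\mathcal X$ is infinite, every consistent admissible loss satisfies the log-odds condition.*

**Remark 1.** The idea behind Theorem 1 comes from binary ranking. Gao and Zhou (2015) use it for the exponential and logistic losses. Menon and Williamson (2014, 2016) identify scaled logit links as those for which the optimal pair score is a difference of individual scores. The pointwise sign argument is the calibration argument of Bartlett, Jordan, and McAuliffe (2006). To our knowledge, Theorem 2 is new.

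**Corollary 1.** *The exponential loss $e^{-\alpha z}$, $\alpha>0$, and the logistic loss $\log(1+e^{-z})$ are consistent. If $K\ge3$ and $\mathcal X$ is infinite, no admissible loss that attains its minimum is consistent. This excludes the square, hinge and squared hinge losses, and the generalized hinge loss of Gao and Zhou (2015).*

## Generalization Analysis

We now turn to the generalization bound, which does not rely on the previous section. Let $\ell$ be measurable, and let $\mathcal H$ be any nonempty class of scoring functions whose losses $\ell(\Delta^f_{ij})$ lie in $[0,B]$, where $B>0$. All suprema are over $f\in\mathcal H$ and, as usual, are assumed measurable.

Let $S=\{(x_m,y_m)\}_{m=1}^N$ be an i.i.d. sample with label vector $Y$ and class sizes $N_i$. Put $\psi(Y)=\sqrt{\sum_iN/N_i}$. If a class is absent, then $\psi(Y)=\infty$ and the bound below is understood to be vacuous. Otherwise, define
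$$h_{mn}(f)=\frac{\mathbb I(y_m\ne y_n)\,\ell\big(\Delta^f_{y_my_n}(x_m,x_n)\big)}{K(K-1)N_{y_m}N_{y_n}},\qquad U_A(f)=\sum_{m,n\in A}h_{mn}(f)\quad(A\subset[N]).$$
The empirical risk is $\hat R_S=U_{[N]}$. There are $N_iN_j$ pairs with labels $(i,j)$, so $\mathbb E[\hat R_S(f)\mid Y]=R_\ell(f)$.

**Definition 3 (Rademacher complexity; Gao et al. 2023, Definition 5).** *For independent uniform signs $\sigma_1,\dots,\sigma_N$,*
$$\hat{\mathfrak R}_S=\mathbb E_\sigma\sup_f\sum_{m,n}\frac{\sigma_m+\sigma_n}2\,h_{mn}(f).$$

Let $A=\{m:\sigma_m=1\}$, which is a uniformly random subset of $[N]$. The coefficient $(\sigma_m+\sigma_n)/2$ equals $1$ within $A$, $-1$ within $A^c$, and $0$ between them. Therefore
$$\hat{\mathfrak R}_S=\mathbb E_A\sup_f\big[U_A(f)-U_{A^c}(f)\big].\tag{1}$$
This identity leads directly to the next two results, proved in Appendix C.

**Lemma 1 (Symmetrization by splitting).** *If all classes occur in $Y$, then*
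$$\mathbb E\Big[\sup_f\big(R_\ell(f)-\hat R_S(f)\big)\,\Big|\,Y\Big]\le4\,\mathbb E\big[\hat{\mathfrak R}_S\,\big|\,Y\big].$$

**Theorem 3 (Generalization bound).** *For every $\delta\in(0,1)$, with probability at least $1-\delta$, all $f\in\mathcal H$ satisfy*
$$R_\ell(f)<\hat R_S(f)+4\hat{\mathfrak R}_S+\frac{6B}K\,\psi(Y)\sqrt{\frac{\log(1/\delta)}{2N}}.$$

**Remark 2.** This implies Theorem 3 of Gao et al. (2023), which has the same complexity term and has $10$ and $\log(2/\delta)$ in the last term. Their outline combines the earlier symmetrization technique with separate concentration steps for the deviation and the complexity. Our comparison is with that outline and with Yang et al. (2021), since the appendices of Gao et al. were not available to us. The short block argument of Clémençon, Lugosi, and Vayatis (2008) leads to a different complexity.

**Remark 3.** Averaging over a random subset is a classical device in decoupling; see Vershynin (2011). Applying McDiarmid's inequality once, to a deviation minus its penalty, is also known (Bartlett, Boucheron, and Lugosi 2002). What we add is the use of (1) to reach exactly the complexity of Definition 3 without a second sample.

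## Conclusion

The two guarantees stated for AUC$_\mu$ have different outcomes. The generalization bound holds in a stronger form, and it follows quickly once the Rademacher signs are read as a split of the sample. The consistency theorem needs an additional hypothesis. For three or more classes, that hypothesis is exactly the log-odds condition.

## Appendices

### A. Proof of Theorem 1

Let $\lambda=\sum_iP_i$ and $p_i=dP_i/d\lambda\in[0,1]$. On tuples $(i,j,x,x')$ with $i\ne j$, let $\nu$ be counting measure times $\lambda\otimes\lambda$, divided by $2K(K-1)$. This is a finite measure. Put
$$a=p_i(x)p_j(x'),\qquad b=p_i(x')p_j(x).$$
Exchanging $x$ and $x'$ negates the margin, so
$$R_\ell(f)=\int C(a,b,\Delta^f)\,d\nu,\qquad R(f)=\int\big[a\ell_0(\Delta^f)+b\ell_0(-\Delta^f)\big]d\nu.\tag{2}$$
The second integrand is at least $\min(a,b)$, with equality exactly when $a=b$ or $(a-b)\Delta^f>0$.

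Let $H(a,b)=\inf_zC(a,b,z)$. Take $\tilde f_n^i=c\log(p_i+1/n)$, and define $a_n,b_n$ from the functions $p_i+1/n$ in the same way as $a,b$. The margin of $\tilde f_n$ is $c\log(a_n/b_n)$. Hence $\ell\ge0$ and the log-odds condition give
$$C(a,b,\Delta^{\tilde f_n})\le C(a_n,b_n,\Delta^{\tilde f_n})=H(a_n,b_n)\le8\ell(0).$$
The infima over $n$ and $z$ commute, so $H(a_n,b_n)\downarrow H(a,b)$. By bounded convergence, $\inf R_\ell=\int H(a,b)\,d\nu$.

Now suppose $R_\ell(f_t)\to\inf R_\ell$. Then the nonnegative functions $C(a,b,\Delta^{f_t})-H(a,b)$ tend to $0$ in $L^1(\nu)$. Every subsequence therefore has a further subsequence along which they tend to $0$ almost everywhere.

If $a\ne b$, the convex function $C(a,b,\cdot)$ has nonzero derivative $(a-b)\ell'(0)$ at $0$. Consequently,
$$C(a,b,z)\ge C(a,b,0)>H(a,b)\qquad\text{whenever }(a-b)z\le0.$$
Along the further subsequence, the second integrand in (2) thus eventually equals $\min(a,b)$ at almost every point. Bounded convergence gives $R(f_t)\to\int\min(a,b)\,d\nu$ along it, and hence along the whole sequence. This limit is a lower bound for $R$, so it equals $\inf R$. ∎

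### B. Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** For $s,u\in\mathbb R^K$, consider the pairwise comparison objective (cf. Zhang 2004)
$$L_s(u)=\sum_{i\ne j}e^{s_i}\ell(u_i-u_j).$$
It is convex in $u$ and unchanged when the same constant is added to all coordinates. Since $\ell\ge0$ and $\ell(-z)\ge|\ell'(0)|z$, it is coercive on $V=\{u:u_K=0\}$. Its set $M_s$ of minimizers in $V$ is therefore nonempty and compact.

*Step 1: a monotone choice of minimizers.* We claim that one can choose $u(s)\in M_s$ for every $s$ so that $d_{ij}(s)=u_i(s)-u_j(s)$ satisfies
$$s_i-s_j>s'_i-s'_j\quad\Longrightarrow\quad d_{ij}(s)\ge d_{ij}(s').\tag{3}$$
These are closed constraints on the compact product $\prod_sM_s$. It thus suffices to satisfy them for $s,s'$ in an arbitrary finite set $W$.

Choose distinct points $o$ and $x_s$, $s\in W$, in $\mathcal X$. For small $\varepsilon>0$, set
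$$P_i(\{x_s\})=\varepsilon e^{s_i},\qquad P_i(\{o\})=q_i=1-\varepsilon\sum_{s\in W}e^{s_i}\ge\tfrac12.$$
Normalize $f(o)=0$ and $u(s)=f(x_s)\in V$. Then $K(K-1)R_\ell(f)$ is a constant plus $2\varepsilon J_\varepsilon(u)$, where
$$J_\varepsilon(u)=\sum_{s\in W}\sum_{i\ne j}e^{s_i}q_j\,\ell\big(u_i(s)-u_j(s)\big)+\varepsilon Q(u).$$
Here $Q$ collects the pairs that avoid $o$. It is nonnegative, continuous and independent of $\varepsilon$.

We have $J_\varepsilon(u)\ge\frac12\sum_sL_s(u(s))$, and $J_\varepsilon(u)\to\sum_sL_s(u(s))$ locally uniformly as $\varepsilon\to0$. So $J_\varepsilon$ has minimizers, they stay bounded, and their limit points lie in $\prod_{s\in W}M_s$.

By consistency, a minimizer of $J_\varepsilon$ also minimizes $R$. All masses are positive, so $f^i=\log p_i$ attains the pointwise lower bound $\min(a,b)$ in (2). Every minimizer of $R$ must then have positive margin wherever $a>b$. At $(x,x')=(x_s,x_{s'})$, the inequality $a>b$ is the premise of (3), and the margin is $d_{ij}(s)-d_{ij}(s')$. Passing to a limit point proves the claim.

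*Step 2: the choice is affine.* This step resembles arguments for the affine-maximizer theorem of Roberts (1979). For $i\ne j$, define
$$\varphi_{ij}(t)=\inf\{d_{ij}(s):s_i-s_j>t\}.$$
The definition and (3) give
$$\varphi_{ij}(t)\le d_{ij}(s)\le\varphi_{ij}(s_i-s_j)\qquad\text{for }t<s_i-s_j.\tag{4}$$
In particular, $\varphi_{ij}$ is finite. It is nondecreasing and right-continuous by its definition. By (4), $d_{ij}(s)\to\varphi_{ij}(t)$ whenever $s_i-s_j$ tends to $t$ strictly from above.

For distinct $i,j,k$, we have $d_{ik}=d_{ij}+d_{jk}$. Letting $s_i-s_j\downarrow t$ and $s_j-s_k\downarrow t'$ yields
$$\varphi_{ik}(t+t')=\varphi_{ij}(t)+\varphi_{jk}(t').$$
The functions $\bar\varphi_{ij}=\varphi_{ij}-\varphi_{ij}(0)$ satisfy the same equation. Setting $t'=0$ or $t=0$ gives $\bar\varphi_{ij}=\bar\varphi_{ik}=\bar\varphi_{jk}$. Since $K\ge3$, all the $\bar\varphi_{ij}$ are one additive nondecreasing function, which must be $t\mapsto ct$ with $c\ge0$. Now (4) gives $d_{ij}(s)=c(s_i-s_j)+d_{ij}(0)$. Hence, with $\beta=u(0)$, the vector $cs+\beta$ minimizes $L_s$ for every $s$.

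*Step 3: removing the offset.* For a coordinate permutation $\rho$, we have $L_{\rho s}(\rho u)=L_s(u)$. So $cs+\rho\beta$ also minimizes $L_s$ for every $s$. The average of the vectors $\rho\beta$ has equal coordinates, so by convexity $cs$ minimizes $L_s$.

For $s=(t,0,\dots,0)$ and $u=(z,0,\dots,0)$,
$$L_s(u)=(K-1)\,C(e^t,1,z)+(K-1)(K-2)\,\ell(0).$$
Thus $z=ct$ minimizes $C(e^t,1,z)$ for every $t$. Finally, $c\ne0$, because the derivative at $z=0$ is $(e^t-1)\ell'(0)\ne0$ for $t\ne0$. Taking $t=\log(a/b)$ gives the log-odds condition. ∎

**Proof of Corollary 1.** The equation $\ell'(-z)=e^{z/c}\ell'(z)$ holds with $c=1/(2\alpha)$ for the exponential loss and with $c=1$ for the logistic loss, so Theorem 1 applies.

Suppose an admissible loss attains its minimum at $z_0$. It is strictly decreasing on $(-\infty,0]$, and $z_0>0$. For $z>z_0$, we then have $\ell(z)\ge\ell(z_0)$ and $\ell(-z)>\ell(-z_0)$. Such a $z$ does not minimize $C(a,b,\cdot)$ for any $a,b>0$, whereas $c\log(a/b)$ takes every real value. The log-odds condition fails, and Theorem 2 shows that the loss is inconsistent. ∎

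### C. Proofs of Lemma 1 and Theorem 3

Condition on a label vector $Y$ that contains every class. The points $x_m\sim P_{y_m}$ are then independent, and $\mathbb E_S$ denotes expectation over them.

**Proof of Lemma 1.** We have $h_{mm}=0$, and two distinct indices both lie in $A$ with probability $1/4$. The same holds for $A^c$. Hence $\mathbb E_AU_{A^c}=\hat R_S/4$ and $\mathbb E_A\bar U_A=R_\ell/4$, where $\bar U_A(f)=\mathbb E_SU_A(f)$. It follows that
$$\frac14\,\mathbb E_S\sup_f\big[R_\ell-\hat R_S\big]\ \le\ \mathbb E_A\mathbb E_S\sup_f\big[\bar U_A-U_{A^c}\big]\ \le\ \mathbb E_A\mathbb E_S\sup_f\big[U_A-U_{A^c}\big].$$
The first step is Jensen's inequality over $A$. The second is Jensen's inequality over $(x_m)_{m\in A}$ for fixed $A$: these points determine $U_A$ and are independent of the points that determine $U_{A^c}$. By (1), the right side equals $\mathbb E_S\hat{\mathfrak R}_S$. ∎

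**Proof of Theorem 3.** We use the inequality of McDiarmid (1989). If $G$ is a function of independent variables, and changing the $m$-th variable changes $G$ by at most $c_m$, then for $t>0$,
$$\mathbb P(G-\mathbb EG\ge t)\le\exp\Big(-2t^2\Big/\sum_mc_m^2\Big).$$

Take $G=\sup_f[R_\ell-\hat R_S]-4\hat{\mathfrak R}_S$. By Lemma 1, $\mathbb E_SG\le0$. The pairs involving a given point of class $i$ have total weight
$$2\sum_{j\ne i}\frac{N_j}{K(K-1)N_iN_j}=\frac2{KN_i}.$$
Changing that point therefore changes $\sup_f[R_\ell-\hat R_S]$ by at most $2B/(KN_i)$. It changes $\hat{\mathfrak R}_S$ by at most $B/(KN_i)$, because $\mathbb E|(\sigma_m+\sigma_n)/2|=1/2$ for $m\ne n$. We may thus take $c_m=6B/(KN_{y_m})$, which gives
$$\sum_mc_m^2=\Big(\frac{6B}K\Big)^2\frac{\psi(Y)^2}N.$$
McDiarmid's inequality yields
$$\mathbb P\left(G\ge\frac{6B}K\,\psi(Y)\sqrt{\frac{\log(1/\delta)}{2N}}\ \middle|\ Y\right)\le\delta.$$
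Averaging over $Y$ completes the proof. ∎
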